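# BAYESIAN NONPARAMETRIC INFERENCE FOR SHOCK MODELS FROM FAILURE TIMES: A TOWER LAW FOR DAMAGE DENSITIES BOUNDED ABOVE AND BELOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cumulative damage shock model is considered when only the failure times of $n$ devices are recorded. The threshold is known, the shock intensity lies in a compact subinterval of $(0,\infty)$, and below the threshold the damage density lies between two given positive constants. We show that the number of devices needed to estimate the damage distribution function within $\varepsilon$, uniformly below the threshold and in the minimax sense, is a tower of twos whose height is of order $\log(1/\varepsilon)$. At a fixed point just below the threshold, the minimax risk lies between the reciprocals of two iterated logarithms of $n$, and the number of iterations tends to infinity as the point approaches the threshold. The Bayes rule for a gamma and Dirichlet histogram prior attains the upper bounds. If the intensity is known and the density also satisfies a fixed Hölder condition at the origin, the minimax risk lies between two negative powers of $\log n$.

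## 1. INTRODUCTION AND SUMMARY

A device receives shocks at the epochs of a Poisson process of intensity $\lambda$. The shocks cause independent damages with distribution $F$, independently of the epochs. The device fails when the total damage exceeds a known threshold, which we take as the unit of damage. Its survival probability is

$$\bar H(t)=\sum_{k=0}^\infty \bar P_k\,\frac{e^{-\lambda t}(\lambda t)^k}{k!},\qquad \bar P_k=F^{*k}(1). \tag{1.1}$$

This is the cumulative damage model of Esary, Marshall and Proschan (1973). Lo (1979) gave a Bayesian nonparametric analysis for the case in which every damage is measured, and obtained Gaussian posterior limits at the usual square-root rate.

In a life test the damages are not measured. One observes only independent failure times $T_1,\dots,T_n$ with survival function (1.1). We ask how much these reveal about $F$. The answer is needed, for example, to predict the life of a device with a lower threshold.

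Fix $0<a<b$ with $a<1$, and a compact interval $\Lambda\subset(0,\infty)$, possibly a single point. Let $\mathcal F$ be the class of distributions on $(0,\infty)$ that have on $[0,1]$ a density $f$ with $a\le f\le b$. Write $\|\cdot\|_x$ for the supremum norm on $[0,x]$, and put

$$R_n=\inf_{\tilde F}\sup_{\Lambda\times\mathcal F}E\|\tilde F-F\|_1,\qquad R_n(x)=\inf_{\tilde F}\sup_{\Lambda\times\mathcal F}E|\tilde F(x)-F(x)|,$$

where the infima are over all estimators. Define the iterated logarithms by $\ell_0(n)=n$ and $\ell_{j+1}(n)=\log_2\max\{\ell_j(n),1\}$. Let $\log^*n$ be the least $j$ with $\ell_j(n)\le1$.

Our main result is that, for some positive constants $c,C$ and all large $n$,

$$c\,e^{-C\log^*n}\le R_n\le C\,e^{-c\log^*n}. \tag{1.2}$$

Thus uniformly consistent estimation is possible, but accuracy $\varepsilon$ requires $2^{2^{\cdot^{\cdot^{2}}}}$ devices, with a tower of height of order $\log(1/\varepsilon)$. Moreover, there are $q_0,q\in(0,1)$ such that for each $m\ge1$, each fixed $x$ and all large $n$,

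$$R_n(x)\ge\frac1{\ell_m(n)}\ \ \text{if } 1-q_0^m\le x<1,\qquad R_n(x)\le\frac2{\ell_{2m+4}(n)}\ \ \text{if } x\le1-q^m. \tag{1.3}$$

The upper bounds are attained by a Bayes rule (Theorem 3.1). The lower bounds hold even if $\lambda$ is known, all shock epochs are recorded, and the density is known to be uniformly as close as we please to a given exponential density (Theorem 4.1). We do not determine the best constants in (1.2), or the exact number of logarithms at a given $x$.

The cause of (1.2) is that oscillation of the density among the smallest damages can conceal changes among the damages just below the threshold. Theorem 5.1 shows that, for known $\lambda$, a Hölder bound at the origin alone removes the tower.

The closest earlier work concerns uniqueness. Ugrin-Šparac (1992) studied whether the renewal count generated by the uniform distribution determines that distribution. Escobar-Bach, Popier and Sahin (2025) treat identifiability in parametric compound Poisson hitting-time models. Kwaśnicki (2019) recovers a random walk from its convolution powers on a half-line, whereas (1.1) involves them at one point. Buterin (2006, 2020) proves uniqueness and stability in related inverse spectral problems for convolution operators. In statistics, the standard example of severe ill-posedness is normal deconvolution, where the rates are powers of a single logarithm (Carroll and Hall, 1988; Fan, 1991). We know of no earlier rate of the form (1.2) in a classical sampling model.

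Throughout, $\hat f(s)=\int_0^\infty e^{-sx}f(x)\,dx$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the class of models under discussion.

## 2. THE PRIOR AND THE POSTERIOR SURVIVAL PROBABILITY

Suppose that $F$ and $G$ are the integrals from $0$ of two functions taking values in $[0,b]$ on $[0,1]$. Then for $x\le1$ and $k\ge1$,

$$F^{*k}(x)\le\frac{(bx)^k}{k!},\qquad |F^{*k}(x)-G^{*k}(x)|\le\frac{kb^{k-1}}{(k-1)!}\|F-G\|_x\le C\|F-G\|_x. \tag{2.1}$$

The second bound follows by replacing one factor at a time.

Let $M$ be the index of the fatal shock. Then $P(M=k)=\pi_k=\bar P_{k-1}-\bar P_k$. Given $M=k$, the failure time is gamma with shape $k$ and rate $\lambda$. We write $h$ for its unconditional density.

The prior $\Pi$ is a histogram version of Lo's gamma-Dirichlet prior. The intensity has a gamma distribution restricted to $\Lambda$, or a point mass if $\Lambda$ is a point. Independently, choose $\nu\ge1$ with probability $2^{-\nu}$ and divide $[0,1]$ into $\nu$ equal cells. Give these cells and $(1,\infty)$ Dirichlet$(1,\dots,1)$ masses, conditioned on each cell mass lying in $[a/\nu,b/\nu]$. Thus the cell masses are uniformly distributed on the convex body

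$$\mathcal P_\nu=\Big\{p:\ a/\nu\le p_j\le b/\nu,\ \sum_j p_j\le1\Big\}.$$

Each mass is spread uniformly over its cell. The placement of the mass beyond $1$ is immaterial.

**Theorem 2.1:** For all large $n$, uniformly in the true value $(\lambda_0,F_0)\in\Lambda\times\mathcal F$,

$$E_0\,\Pi\Big\{\sup_t|\bar H(t)-\bar H_0(t)|>1/\ell_2(n)\ \Big|\ T_1,\dots,T_n\Big\}\le2(\ln n)^{-1/2}.$$

**Proof:** We use the method of Schwartz (1965). Take $\nu=\lceil\sqrt n\,\rceil$, and let $p^0$ be the vector of cell masses of $F_0$. Let $\mathcal B$ be the event that there are $\nu$ cells, that $p\in(1-1/\nu)p^0+\mathcal P_\nu/\nu$, and that $|\lambda-\lambda_0|\le1/\nu$. Then

$$\Pi(\mathcal B)\ge c\,2^{-\nu}\nu^{-\nu-1}\ge\exp(-n^{2/3}).$$

On $\mathcal B$ we have $\|F-F_0\|_1\le(b+1)/\nu$, so $|\pi_k-\pi_k^0|\le C/\nu$ by (2.1). Also $\pi_1\ge(1-1/\nu)\pi_1^0$. For $k\ge2$,

$$\pi_k\ge(a/k^2)^k,\qquad \pi_k^0\le b^{k-1}/(k-1)!,$$

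the first because $M=k$ whenever the first $k$ damages lie in $(1/k,1/(k-1)]$. Splitting the sum at $k=\sqrt{\ln n}$ gives

$$\sum_k\pi_k^0\ln^+(\pi_k^0/\pi_k)\le n^{-1/3}+e^{-\sqrt{\ln n}}.$$

The log ratio of the two conditional gamma densities is at most $C(M+T_1)/\nu$ in absolute value. Since $x\ln^+x$ is convex, passing from $(M,T_1)$ to $T_1$ does not increase the expected positive part of the log likelihood ratio. Hence $E_0\ln^+(h_0/h)\le1/\ln n$ on $\mathcal B$. By the inequalities of Jensen and Markov,

$$\int\prod_{j=1}^n\frac{h}{h_0}(T_j)\,d\Pi\ge\exp\big(-2n/\sqrt{\ln n}\big)$$

outside an event of probability at most $(\ln n)^{-1/2}$.

Put $\eta=1/\ell_2(n)$, and reject when the empirical survival function is farther than $\eta/2$ from $\bar H_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), both error probabilities are at most $2e^{-n\eta^2/2}$ against every $\bar H$ farther than $\eta$ from $\bar H_0$. Fubini's theorem now bounds the expected posterior probability by

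$$(\ln n)^{-1/2}+2e^{-n\eta^2/2}\big(1+e^{2n/\sqrt{\ln n}}\big).$$

The second term is smaller than the first for large $n$. ‖

## 3. RATE OF CONVERGENCE OF THE BAYES RULE

We pass from $\bar H$ to the sequence $\bar P_k$, and then to $F$.

**Lemma 3.1:** Suppose the survival functions of $(\lambda,F),(\lambda',G)\in\Lambda\times\mathcal F$ differ by at most $\eta$, where $\eta$ is sufficiently small. Then

$$|\lambda-\lambda'|\le C(\ln1/\eta)^{-1/2},\qquad \sup_k|\bar P_k(F)-\bar P_k(G)|\le C(\eta+|\lambda-\lambda'|)^c.$$

In particular, the supremum is at most $1/\ell_2(1/\eta)$.

**Proof:** Write $\bar H(t)=e^{-\lambda t}A_F(\lambda t)$, where $A_F(z)=\sum\bar P_k(F)z^k/k!$. By (2.1), $1\le A_F(z)\le e^{2\sqrt{bz}}$ for $z\ge0$. At $t=\ln(1/\eta)/(2\max\Lambda)$ both survival functions are at least $\sqrt\eta$, so their ratio lies in $[1/2,2]$. Thus $|\lambda-\lambda'|t\le\ln2+C\sqrt t$, which is the first assertion.

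Put $\eta_1=\eta+|\lambda-\lambda'|$. The survival functions are Lipschitz with constant $\max\Lambda$, so $|A_F-A_G|\le C\eta_1$ on $[0,1]$. This difference is entire and is bounded by $C$ on $|z|\le3$. The two-constants theorem bounds it by $C\eta_1^c$ on $|z|=2$. Cauchy's formula and (2.1) then give

$$|\bar P_k(F)-\bar P_k(G)|\le(Ck!\,\eta_1^c)^{1/3}(b^k/k!)^{2/3}\le C\eta_1^{c/3}.\quad ‖$$

For a function $f$ with $a\le f\le b$ on all of $(0,\infty)$, and for $z>0$, let $\sigma_f(z)$ be the positive root of $z\hat f(\sigma)=1$. It increases with $z$, and $az\le\sigma_f(z)\le bz$.

**Lemma 3.2:** There is $\delta\in(0,1/2)$, depending only on $a/b$, such that with $\sigma=\sigma_f(z)$,

$$|1-z\hat f(s)|\ge c\min\{1,|s-\sigma|/\sigma\}\qquad\text{for }\operatorname{Re}s\ge(1-\delta)\sigma.$$

Also $a/b\le-z\sigma\hat f'(\sigma)\le b/a$.

**Proof:** We have

$$\psi(w):=1-z\hat f(\sigma+\sigma w)=\int_0^\infty(1-e^{-wu})p(u)\,du,$$

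where $p(u)=(z/\sigma)f(u/\sigma)e^{-u}$ lies between $(a/b)e^{-u}$ and $(b/a)e^{-u}$. So $\psi(0)=0$ and $a/b\le\psi'(0)\le b/a$, which is the last assertion. Moreover $|\psi'|,|\psi''|\le C$ on $\operatorname{Re}w\ge-1/2$. It follows that $|\psi(w)|\ge c|w|$ on a fixed disc $|w|\le w_0$.

For $\operatorname{Re}w\ge0$ the integrand has nonnegative real part, and therefore

$$\operatorname{Re}\psi(w)\ge\frac ab\operatorname{Re}\frac w{1+w}\ge\frac ab\,\frac{|w|^2}{|1+w|^2}.$$

This bounds $|\psi|$ below when $\operatorname{Re}w\ge0$ and $|w|\ge w_0/2$. For small $\delta$, the bound on $\psi'$ extends the conclusion to $\operatorname{Re}w\ge-\delta$, $|w|\ge w_0$. ‖

The next proposition extends approximate agreement of two damage distributions over a fixed fraction of the remaining distance to the threshold. The contour shift is the classical one for exponential rates in renewal theory (Stone, 1965). The passage from exponentially close transforms to agreement on an interval is familiar from inverse spectral theory (Simon, 1999).

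**Proposition 3.1:** Let $q=1-\delta/4$. There is $\varepsilon_0>0$ with the following property. Suppose $F,G\in\mathcal F$, $0\le x_0<1$, $0<\varepsilon\le\varepsilon_0$, and

$$\sup_k|\bar P_k(F)-\bar P_k(G)|\le\varepsilon,\qquad\|F-G\|_{x_0}\le\varepsilon.$$

Then $\|F-G\|_{1-q(1-x_0)}\le1/\ell_2(1/\varepsilon)$.

**Proof:** No constant below depends on $x_0$. Put $r=1-x_0$ and $\gamma=\delta r/2$. Extend the density $f$ by the value $a$ on $(1,\infty)$. Let $g$ be the density of $G$ on $(x_0,1]$, and let $g=f$ elsewhere. Then $d=f-g$ is supported in $[x_0,1]$, and the integral of $g$ is within $\varepsilon$ of $G$ on $[0,1]$.

By (2.1), the coefficients of

$$\Delta(z)=\sum_{k\ge1}z^k\int_0^1(f^{*k}-g^{*k})$$

are at most $\min\{C\varepsilon,b^k/k!\}$ in absolute value. Taking the geometric mean of these bounds gives $|\Delta(z)|\le C\sqrt\varepsilon\,e^{bz^2}$. Hence $|\Delta(z)|\le1$ for $0<z\le Z:=c\sqrt{\ln1/\varepsilon}$.

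For $\theta>bz$, Laplace inversion gives

$$\Delta(z)=\frac1{2\pi i}\int_{\operatorname{Re}s=\theta}\frac{e^s}{s}\Big\{\frac1{1-z\hat f(s)}-\frac1{1-z\hat g(s)}\Big\}\,ds. \tag{3.1}$$

The expression in braces is $z\hat d/\{(1-z\hat f)(1-z\hat g)\}$. For every $\theta>0$, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\int_{\operatorname{Re}s=\theta}|\hat d(s)/s|\,|ds|\le\pi b\,e^{-\theta x_0}/\theta. \tag{3.2}$$

In particular, (3.1) converges absolutely.

Let $\sigma_+$ and $\sigma_-$ be the larger and smaller of $\sigma_f(z)$ and $\sigma_g(z)$. Choose $\theta\in\{(1-\delta)\sigma_+,(1-\delta/2)\sigma_+\}$ with $|\theta-\sigma_-|\ge\delta\sigma_+/4$, and move the contour to this line. The integrand tends to zero at infinity in the intervening strip. By Lemma 3.2 and (3.2), the new integral is at most $Ce^{\theta r}$ in absolute value.

The only poles that can be crossed are $\sigma_f$ and $\sigma_g$. They contribute $V_f$ and $-V_g$, where

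$$V_f=\frac{e^{\sigma_f}}{-z\sigma_f\hat f'(\sigma_f)}=z\frac{d}{dz}\int_1^{\sigma_f(z)}\frac{e^s}{s}\,ds.$$

By Lemma 3.2, $V_fe^{-\sigma_f}$ lies in $[a/b,b/a]$. If $\sigma_-<\theta$, we would have $ce^{\sigma_+}\le1+Ce^{(1-\delta/2)\sigma_+}$, which is false once $z$ exceeds a constant $z_0\ge1$. So both poles are crossed, and

$$|V_f-V_g|\le C\exp\{(1-\delta/2)r\sigma_+\},\qquad z_0\le z\le Z. \tag{3.3}$$

After enlarging $z_0$, this implies $\sigma_+-\sigma_-\le C$. Divide (3.3) by $z$ and integrate from $z_0$. We obtain

$$c(\sigma_+-\sigma_-)\frac{e^{\sigma_+}}z\le\int_{\sigma_-}^{\sigma_+}\frac{e^s}s\,ds\le Cz\exp\{(1-\delta/2)r\sigma_+\}.$$

Since $\hat f(\sigma_f)=\hat g(\sigma_g)$, it follows that

$$|\hat d(\sigma_f)|=|\hat g(\sigma_g)-\hat g(\sigma_f)|\le\frac{b(\sigma_+-\sigma_-)}{(az)^2}\le Ce^{-(x_0+\gamma)\sigma_f}.$$

Put $\Phi(s)=e^{sx_0}\hat d(s)$ and $S=aZ$. Then $|\Phi|\le b$ on the right half-plane. The values $\sigma_f(z)$ cover $[bz_0,S]$, so after increasing $C$,

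$$|\Phi(s)|\le Ce^{-\gamma s},\qquad0\le s\le S. \tag{3.4}$$

Consider $\Phi(s)e^{\gamma s}$ on either quarter disc of radius $S$ in the right half-plane. It is bounded by $C$ on the straight sides and by $be^S$ on the arc. The map $s\mapsto(s/S)^2$ shows that the harmonic measure of the arc is at most $2|s|^2/S^2$. Therefore

$$|\Phi(s)|\le Ce^{-\gamma\operatorname{Re}s},\qquad\operatorname{Re}s\ge0,\ |s|\le\sqrt S. \tag{3.5}$$

Now let $0\le x\le\gamma/2$. If $\gamma<S^{-1/4}$, then $|\int_{x_0}^{x_0+x}d|\le bS^{-1/4}$. Otherwise take $\theta=\ln S/(4\gamma)$, which lies in $[1,\sqrt S/2]$ for large $S$, and write

$$\int_{x_0}^{x_0+x}d=\frac1{2\pi i}\int_{\operatorname{Re}s=\theta}\Phi(s)e^{sx}\frac{ds}s.$$

By (3.5), the part with $|\operatorname{Im}s|\le\sqrt S/2$ is at most $CS^{-1/8}\ln S$. By Cauchy–Schwarz and Plancherel, the rest is at most $CS^{1/8}S^{-1/4}$. Thus

$$\|F-G\|_{x_0+\gamma/2}\le\varepsilon+CS^{-1/8}\ln S\le1/\ell_2(1/\varepsilon)$$

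for small $\varepsilon$. Finally, $x_0+\gamma/2=1-q(1-x_0)$. ‖

**Theorem 3.1:** Let $F_n$ be the posterior mean of $F$. Uniformly over $(\lambda_0,F_0)\in\Lambda\times\mathcal F$,

(i) $E_0\|F_n-F_0\|_{1-q^m}\le2/\ell_{2m+4}(n)$ whenever $m\ge1$ and $\ell_{2m+4}(n)\ge C$, and

(ii) $E_0\|F_n-F_0\|_1\le Ce^{-c\log^*n}$.

**Proof:** Suppose $\sup_t|\bar H-\bar H_0|\le1/\ell_2(n)$. By Lemma 3.1, the two sequences $\bar P_k$ differ by at most $1/\ell_4(n)$. Apply Proposition 3.1 with $x_0=1-q^j$ and $\varepsilon=1/\ell_{2j+4}(n)$, for $j=0,\dots,m-1$. This gives $\|F-F_0\|_{1-q^m}\le1/\ell_{2m+4}(n)$. Theorem 2.1 now yields (i).

For (ii), take $m=\lfloor(\log^*n)/4\rfloor$, so that $\ell_{2m+4}(n)\ge2^{2m-5}$ for large $n$. The function $F_n-F_0$ is Lipschitz with constant $b$ on $[0,1]$. Hence the remaining interval adds at most $bq^m$ to the bound in (i). ‖

## 4. LOWER BOUNDS

We construct two damage distributions that differ appreciably but share a very large number of the $\bar P_k$.

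The idea is as follows. A change within distance $r$ of the threshold alters $\bar P_k$ by roughly $r^k/k!$. If the density oscillates suitably near zero, these alterations can be cancelled, for $K<k\le2^K$, by an oscillating change at distance $Qr$, where $Q$ is a large constant. The second change is exponentially small in $K$, so it can have exponentially high frequency and still have small density. Each repetition costs a factor $Q$ in distance and replaces $K$ by $2^K$.

**Proposition 4.1:** For each $\eta\in(0,1)$ there is a power of two $Q\ge4$ with the following property. Let $m\ge1$, let $K_1\ge Q^{m+1}$ be a power of two, and put $K_{p+1}=2^{K_p}$. Let $0<t_0\le Q^{-m}/4$. Then there are real functions $f\in C^\infty[0,\infty)$ and $u\in C^\infty(\mathbb R)$ such that

(i) $|f-1|\le\eta$ on $[0,1]$,

(ii) $u$ is supported in $(0,1/2]$, $|u|\le1$, $|u'|\le1$ and $u(t_0)=t_0K_1^{-15}$, and

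(iii) $\int f^{*j}(t)u(t)\,dt=0$ for $1\le j\le K_m$.

**Proof:** Constants in this proof depend only on $\eta$, and $Q$ is chosen last. Put $K_0=0$ and $r_p=Q^{p-m}/2$ for $0\le p\le m$. Then $1/K_1\le r_p\le1/2$. An integer $k$ is said to have *level* $p$ if $K_{p-1}<k\le K_p$.

The letter $J$ ranges over the powers of two from $1$ to $K_m$. For $J$ of level $p$, set

$$L_J=K_p,\qquad\tau_J=r_p/J,\qquad\omega_J=JL_J^{13}.$$

Then $\tau_J\ge L_J^{-2}$ and $\sum_J\tau_J\le1$. Successive frequencies $\omega_J$ have ratio at least $2$.

*Step 1: The density.* Let $\chi(x)=(2\sqrt\pi)^{-1}x^{-3/2}e^{-1/(4x)}$ and $\chi_J(x)=\chi(x/\tau_J)$. Then

$$\hat\chi_J(s)=\tau_Je^{-\sqrt{\tau_Js}},\qquad\chi_J^{*j}(t)=\tau_J^{\,j}\,\frac{j\sqrt{\tau_J}}{2\sqrt\pi}\,t^{-3/2}e^{-j^2\tau_J/(4t)}. \tag{4.1}$$

Since $K_{p+1}\ge Q^2K_p$, the scales $\tau_J$ belonging to levels of one parity decrease by a factor of at least $2$ at each step. Also $\chi(x)\le C\min(x,1/x)$. Hence $\sum_J\chi_J\le C_0$ for an absolute constant $C_0\ge1$. Put $\rho=\eta/(4C_0)$.

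We first remove from the constant function its Fourier content near the frequencies $\pm\omega_J$. Let $f_0$ be the bounded real exponential polynomial with Laplace transform $N(s)/s$, where

$$N(s)=\prod_J\prod_\pm\Big(\frac{s\pm i\omega_J}{s\pm i\omega_J+L_J^8}\Big)^{L_J^3}.$$

On $\operatorname{Re}s=1$ every factor has modulus at most one. Consequently $|N(s)-1|\le\sum_{J,\pm}L_J^{11}/|s\pm i\omega_J|$ there. Inversion on this line gives

$$\sup_{[0,1]}|f_0-1|\le C\sum_J\frac{L_J^{11}\ln\omega_J}{\omega_J}\le\frac C{K_1}\le\frac\eta2$$

for large $Q$. Define

$$f(x)=f_0(x)+2\rho\sum_J\chi_J(x)\cos\omega_Jx.$$

Then (i) holds, and $|\hat f|\le2$ on $\operatorname{Re}s=1$.

Fix $J$ and write $L=L_J$. We claim that

$$|\hat f(1+i\omega_J+i\xi)-\rho\hat\chi_J(1+i\xi)|\le3e^{-L^3}\qquad\text{for }|\xi|\le L^7. \tag{4.2}$$

At these points $|N|\le(2/L)^{L^3}\le e^{-L^3}$. Every other unwanted term has the form $\rho\hat\chi_{J'}(\zeta)$, with $\operatorname{Re}\zeta=1$ and $|\zeta|\ge\max(L,L_{J'})^{13}/4$. Since $\operatorname{Re}\sqrt\zeta\ge\sqrt{|\zeta|/2}$, its modulus is at most $\tau_{J'}e^{-L^3}$. Summing proves (4.2).

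*Step 2: Functions that act on one convolution power.* Let $k$ have level $p$, and let $J$ be the least power of two with $J\ge k$. Then $J$ also has level $p$. Write $L=K_p$ and $r=r_p$. With $\phi$ as in Proposition A.1 of the Appendix, define

$$w_k(t)=\frac{2\sqrt{\pi J}}{k(\rho\tau_J)^k}\,\phi(t/r),\qquad v_k(t)=w_k(t)\cos\omega_Jt.$$

These functions are supported in $[r/2,r]$. By (4.1) and Proposition A.1, there is a constant $C_1\ge1$ such that for all $j\ge1$ and $l\ge0$,

$$\int\rho^j\chi_J^{*j}w_k=\delta_{jk},\qquad|w_k^{(l)}|\le(C_1k/r)^k(C/r)^l(l!)^2. \tag{4.3}$$

Let $W(\xi)=\int e^{(1+i\xi)t}w_k(t)\,dt$. For large $Q$ we have $(C_1k/r)^k\le(C_1L^2)^L\le e^{L^2}$. Integrating by parts $\lfloor c\sqrt{r|\xi|}\rfloor$ times, and using $r\ge1/L$, gives

$$|W(\xi)|\le C\exp\big\{L^2-c\sqrt{|\xi|/L}\big\}.$$

By Fourier inversion and (4.3),

$$\int f^{*j}(t)w_k(t)e^{-i\omega_Jt}\,dt-\delta_{jk}=\frac1{2\pi}\int\big\{\hat f(1+i\omega_J+i\xi)^j-\rho^j\hat\chi_J(1+i\xi)^j\big\}W(\xi)\,d\xi.$$

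Let $j\le L$. The expression in braces is at most $3L2^Le^{-L^3}$ in modulus for $|\xi|\le L^7$, by (4.2). It is at most $2^{L+1}$ everywhere. The integral is therefore at most $\exp(CL^2-cL^3)$. Taking real parts, we conclude that for large $Q$,

$$\Big|\int f^{*j}v_k-\delta_{jk}\Big|\le e^{-K_p^2}\qquad\text{if $k$ has level $p$ and }1\le j\le K_p. \tag{4.4}$$

*Step 3: Exact cancellation.* Choose a smooth $u_0$ supported in $(0,2t_0)$, with $0\le u_0\le1$, $u_0(t_0)=1$ and $|u_0'|\le2/t_0$. Put $D=2^{15}C_1$. For $k$ of level $p$, put $\beta_k=(r_p/(Dk))^k$. For $y$ in the box $\{|y_k|\le\beta_k,\ 1\le k\le K_m\}$, let

$$u_y=u_0+\sum_ky_kv_k.$$

By (4.3), $|y_kv_k|\le2^{-15k}$.

Let $j$ have level $p$. Then

$$\int f^{*j}u_y-y_j=\int f^{*j}\Big(u_0+\sum_{k\le K_{p-1}}y_kv_k\Big)+\sum_{k>K_{p-1}}y_k\Big(\int f^{*j}v_k-\delta_{jk}\Big).$$

The function in the first parentheses is bounded by $2$ and supported in $(0,r_{p-1}]$. If $Q\ge8eD$, the first term is thus bounded in absolute value by

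$$\frac{2(2r_{p-1})^j}{j!}\le2\Big(\frac{2eD}Q\Big)^j\beta_j\le\frac{\beta_j}2.$$

By (4.4), for large $Q$ the second term is bounded by

$$\sum_{p'\ge p}K_{p'}e^{-K_{p'}^2}\le\tfrac12(DK_p^2)^{-K_p}\le\frac{\beta_j}2.$$

So the affine map $y\mapsto\big(y_j-\int f^{*j}u_y\big)_j$ sends the box into itself. By Brouwer's theorem it has a fixed point, and at this point $u_y$ satisfies (iii).

It remains to normalize. We have $|u_y|\le2$. Also $u_y(t_0)=1$, because every $v_k$ vanishes on $(0,r_0)$. For $k$ of level $p$, (4.3) gives $|y_kv_k'|\le2\cdot2^{-15k}K_p^{14}$. If $p\ge2$, then $K_p=2^{K_{p-1}}\le2^k$. Therefore

$$|u_y'|\le2/t_0+2K_1^{14}+2\le K_1^{15}/t_0.$$

The function $u=t_0K_1^{-15}u_y$ satisfies (ii) and (iii). ‖

Let $f_*(x)=\kappa e^{-\mu x}$, where $\kappa>0$, $\mu\ge0$ and $\int_0^1f_*<1$. For $\eta>0$, let $\mathcal N$ be the class of damage distributions whose density on $[0,1]$ is infinitely differentiable and lies between $(1-2\eta)f_*$ and $(1+2\eta)f_*$.

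**Theorem 4.1:** Suppose that $\lambda$ is known and that every shock epoch up to failure is observed for each of $n$ devices. There are $c,C>0$ and $q_0\in(0,1)$, depending only on $\kappa,\mu,\eta$, such that every estimator $\tilde F$ satisfies

(i) $\sup_{\mathcal N}E|\tilde F(x)-F(x)|\ge1/\ell_m(n)$ if $m\ge1$, $1-q_0^m\le x<1$ and $n\ge n_0(m,x)$, and

(ii) $\sup_{\mathcal N}E\|\tilde F-F\|_1\ge ce^{-C\log^*n}$ for all large $n$.

**Proof:** We may decrease $\eta$ so that $\eta<1/2$ and $(1+\eta)\int_0^1f_*<1$. Take $f$ and $u$ from Proposition 4.1. Let $F$ have density $f_*f$ on $[0,1]$, with its remaining mass beyond $1$. Define

$$G(x)=F(x)+U(1-x),\qquad U(t)=c_1e^{\mu t}u(t),$$

where the constant $c_1>0$ is so small that $|U'|\le\eta\min_{[0,1]}f_*$. Both $F$ and $G$ belong to $\mathcal N$.

The signed measure $G-F$ is absolutely continuous and carried by $[1/2,1]$. Its convolution square therefore vanishes on $[0,1]$. Thus $\bar P_1(G)=\bar P_1(F)$, and for $2\le k\le K_m$ the binomial formula gives

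$$\bar P_k(G)-\bar P_k(F)=k\int U\,dF^{*(k-1)}=kc_1\kappa^{k-1}\int f^{*(k-1)}u=0.$$

The two laws of $M$ are consequently within total variation distance $(2\kappa)^{K_m}/K_m!$. If $K_m\ge\ell_1(n)$ and $n$ is large, this is at most $1/(2n)$.

Given $M$, the law of the record of a device does not depend on the damage distribution. So the two laws of the whole sample are within total variation distance $1/2$. The condition $K_m\ge\ell_1(n)$ holds if $K_1\ge\ell_m(n)$. In that case Le Cam's two-point inequality shows that the larger of the two risks at $x=1-t_0$ is at least

$$\tfrac14|F(x)-G(x)|\ge c\,t_0K_1^{-15}. \tag{4.5}$$

For (ii), take $m=\log^*n$, $K_1=Q^{m+1}$ and $t_0=Q^{-m}/4$.

For (i), let $q_0=Q^{-3}$ and $t_0=1-x$, so that $t_0\le Q^{-m-1}/4$. Use the construction with $m+1$ levels, and let $K_1$ be the least power of two not below $\ell_{m+1}(n)$. This choice is admissible for large $n$. Then (4.5) is at least $c(1-x)\ell_{m+1}(n)^{-15}$, which eventually exceeds $1/\ell_m(n)$. ‖

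If $\mu=0$, $a<\kappa<\min(b,1)$ and $\eta$ is small, then $\mathcal N\subset\mathcal F$. Theorems 3.1 and 4.1 therefore prove (1.2) and (1.3). The choice $\kappa=\mu$ gives the lower bounds near an exponential density.

## 5. APPLICATIONS

Suppose that devices are tested at threshold $1$ and are to be used with a threshold $x<1$. The quantity of interest is then

$$\bar H_x(t)=\sum_{k=0}^\infty F^{*k}(x)\,\frac{e^{-\lambda t}(\lambda t)^k}{k!}.$$

The empirical survival function estimates $\bar H_1$ at rate $n^{-1/2}$. Just below the tested threshold the situation is entirely different.

**Corollary 5.1:** Let $\lambda$ be known. The bounds (1.2) and (1.3) remain true for the estimation of $\bar H_x$, with loss $\sup_t|\tilde H_x(t)-\bar H_x(t)|$ in (1.3) and its supremum over $x\le1$ in (1.2). The numerator $2$ in (1.3) is replaced by a constant.

**Proof:** For the upper bounds, substitute $F_n$ for $F$ and use (2.1).

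For the lower bounds, let $\varphi(t)$ be the difference of the functions $\bar H_x$ for the pair in Theorem 4.1. Then $\varphi(0)=0$, $|\varphi'(0)|=\lambda|F(x)-G(x)|$ and $|\varphi''|\le2\lambda^2$. Hence $\sup_t|\varphi(t)|\ge|F(x)-G(x)|^2/4$. Squaring the separation in (4.5) changes only the constants in the conclusions. ‖

### 5.1 The Case of a Density Regular at the Origin

The densities of Section 4 are smooth, but they have no common modulus of continuity at zero. We show that a Hölder bound at this one point changes the rate on all of $[0,1]$. For $0<\beta\le1$ and $B>0$, let $\mathcal F_\beta$ consist of those $F\in\mathcal F$ with $|f(x)-f(0)|\le Bx^\beta$ on $[0,1]$.

**Theorem 5.1:** Let $\lambda$ be known. For large $n$,

$$\frac c{\ln n}\le\inf_{\tilde F}\sup_{\mathcal F_\beta}E\|\tilde F-F\|_1\le\frac C{(\ln n)^c}.$$

**Proof:** For the lower bound, take $K=\lceil\ell_1(n)\rceil$ and place $K+1$ equal, nonoverlapping tent functions on $[0,1/2]$. Some nonzero combination $u$ of them is orthogonal to all polynomials of degree below $K$. Normalized to have maximal slope one, it has height at least $c/K$. Now repeat the two-point argument of Theorem 4.1 with $f=1$, $\mu=0$ and $a<\kappa<\min(b,1)$. Both distributions lie in $\mathcal F_\beta$ if $c_1$ is small.

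For the upper bound, let $F,G\in\mathcal F_\beta$ satisfy $\sup_k|\bar P_k(F)-\bar P_k(G)|\le\varepsilon$. We follow the proof of Proposition 3.1 with $x_0=0$, so that $S=c\sqrt{\ln1/\varepsilon}$.

Put $\alpha=1-\beta/4$. Since $|\hat f(s)-f(0)/s|\le C(\operatorname{Re}s)^{-1-\beta}$, for large $z$ we have

$$|z\hat f(s)-zf(0)/s|\le1/4\qquad\text{on }\operatorname{Re}s\ge z^\alpha.$$

On the boundary line $|1-zf(0)/s|\ge1$. By Rouché's theorem, $\sigma_f(z)$ is the only zero of $1-z\hat f$ in this half-plane. The same holds for $g$.

We may therefore move the contour in (3.1) to $\theta=z^\alpha$. The right side of (3.3) becomes $Cz\exp(z^\alpha)$. The argument leading to (3.4) then gives

$$|\hat d(s)|\le C\exp(-s+Cs^\alpha),\qquad0\le s\le S.$$

The quarter-disc argument, applied to $\hat d(s)\exp(s-Cs^\alpha)$, yields

$$|\hat d(s)|\le C\exp(-\operatorname{Re}s+C|s|^\alpha),\qquad\operatorname{Re}s\ge0,\ |s|\le\sqrt S. \tag{5.1}$$

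Let $\alpha'=(1+\alpha)/2$, and let $Y$ be a positive stable variable with $Ee^{-sY}=\exp(-s^{\alpha'})$. For $\tau>0$ and $x\le1$,

$$E(F-G)(x-\tau Y)=\frac1{2\pi i}\int_{\operatorname{Re}s=S^{1/8}}\hat d(s)\exp\{sx-(\tau s)^{\alpha'}\}\frac{ds}s.$$

Here $\operatorname{Re}(\tau s)^{\alpha'}\ge c(\tau|s|)^{\alpha'}$. Take $\tau=S^{-c_2}$, with $0<c_2\le1/4$ so small that

$$C|s|^\alpha-c(\tau|s|)^{\alpha'}\le CS^{1/32}\qquad\text{for all }s.$$

Let $x\le1-S^{-1/16}$. By (5.1), the integrand is at most $C\exp(CS^{1/32}-S^{1/16})$ for $|s|\le\sqrt S$. For $|s|>\sqrt S$ it is at most $b\exp(S^{1/8}-c|s|^{7/16})$, since $\alpha'\ge7/8$. So the integral is $O(1/S)$.

The smoothing changes $F-G$ by at most $E\min(2,b\tau Y)\le C\sqrt\tau$. The interval $[1-S^{-1/16},1]$ adds at most $bS^{-1/16}$. Hence

$$\|F-G\|_1\le C(\ln1/\varepsilon)^{-c}. \tag{5.2}$$

Finally, from a fixed countable dense subset of $\mathcal F_\beta$, choose the first distribution whose survival function is within $n^{-1/3}$ of the empirical one. If there is none, choose any fixed member. By the Dvoretzky–Kiefer–Wolfowitz inequality, the chosen survival function is within $2n^{-1/3}$ of the truth outside an event of probability $O(1/n)$. Lemma 3.1 with $\lambda=\lambda'$ gives $\varepsilon=Cn^{-c}$, and (5.2) completes the proof. ‖

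## APPENDIX

The following is a smooth version of the biorthogonal construction used in the control of the heat equation; see Fattorini and Russell (1971) and Seidman (1984). We include a proof because the dependence on $k$ is essential.

**Proposition A.1:** There is an absolute constant $C$ with the following property. For integers $1\le k\le J<2k$, there is a real $C^\infty$ function $\phi$, supported in $[1/2,1]$, such that

$$\int t^{-3/2}e^{-j^2/(4Jt)}\phi(t)\,dt=\delta_{jk}\quad(j\ge1),\qquad|\phi^{(l)}|\le C^{k+l}(l!)^2\quad(l\ge0).$$

**Proof:** Put $\zeta_j=j^2/(4J)$ and $P(\zeta)=\prod_{j\ne k}(1-\zeta/\zeta_j)$. Euler's product for the sine gives

$$|P(\zeta_k)|=1/2,\qquad|P(\zeta)|\le\exp\big(2\pi\sqrt{J|\zeta|}\big).$$

Let $U_j$ be independent and uniform on $[0,1]$, and choose $c_0$ with $c_0\sum j^{-3/2}=1$. The variable $1+c_0\sum j^{-3/2}U_j$ takes values in $[1,2]$. Its Laplace transform $\Psi$ satisfies

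$$|\Psi(i\xi)|\le\prod_j\min\Big\{1,\frac{2j^{3/2}}{c_0|\xi|}\Big\}\le Ce^{-c|\xi|^{2/3}}.$$

The function $\Psi(\zeta/J)^J$ is the transform of the mean of $J$ such variables, which also lies in $[1,2]$. Moreover $\Psi(\zeta_k/J)\ge e^{-1/2}$. Define

$$\Xi(\zeta)=\frac{P(\zeta)\,\Psi(\zeta/J)^J}{P(\zeta_k)\,\Psi(\zeta_k/J)^J}.$$

Then $\Xi(\zeta_j)=\delta_{jk}$. With $\theta=|\xi|/J$,

$$|\Xi(i\xi)|\le C^J\exp\big\{J(2\pi\theta^{1/2}-c\theta^{2/3})\big\}\le C^Je^{-J\theta^{1/2}}\le C^Je^{-\sqrt{|\xi|}}.$$

The entire function $e^{3\zeta/2}\Xi(\zeta)$ has exponential type at most $1/2$. By the Paley–Wiener theorem, $\Xi(\zeta)=\int e^{-\zeta v}g(v)\,dv$ for a function $g$ supported in $[1,2]$. This function is real, because $\Xi$ is real on the real axis. Fourier inversion shows that it is smooth, with

$$|g^{(l)}|\le C^J\int|\xi|^le^{-\sqrt{|\xi|}}\,d\xi\le C^{k+l}(l!)^2.$$

Set $\phi(t)=t^{-1/2}g(1/t)$. The substitution $v=1/t$ gives the required integrals. The derivative bound follows from Leibniz's rule and the identity

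$$\frac{d^l}{dt^l}\,g(1/t)=(-1)^l\sum_{j=1}^l\binom{l-1}{j-1}\frac{l!}{j!}\,t^{-l-j}g^{(j)}(1/t),\qquad l\ge1.\quad ‖$$
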